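# Sample size thresholds for space-filling basis selection via the rigidity of nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Space-filling basis selection approximates a smoothing spline by retaining $q$ of the $n$ observations, chosen to resemble a Sobol' net or a maximum projection design. Its analysis assumes $q=O(n^{1/d})$, where $d$ is the number of predictors. We determine how large a uniform sample must be before any selection rule can find such a design in it. For $d\ge3$, the threshold for containing a $(0,m,d)$-net of $q$ points, when such nets exist, is of exact order $q^d$. In a prime base, a net with bounded quality parameter can be found if and only if $q^d/n$ is at most a power of $\log q$. In the plane the threshold is far lower and is sharp, at $n\sim q^{3/2}$ in base two. The difference comes from a rigidity theorem. The logarithm of the number of nets has order $q\log q$ in the plane. For $d\ge3$ it has order $q$ when the quality parameter is zero and, in a prime base, order $q\log\log q$ when that parameter is a large enough constant. We also show that, for $d\ge3$, the optimal order of maximum projection separation requires $n\ge q^d\exp\{-O((\log\log q)^3)\}$.

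## 1 Introduction

Let responses follow the regression model $y_i=\eta(x_i)+\epsilon_i$ $(i=1,\ldots,n)$, with predictors $x_i\in[0,1)^d$ and an unknown function $\eta$. A smoothing spline minimizes
$$
\frac1n\sum_{i=1}^n\{y_i-\eta(x_i)\}^2+\lambda J(\eta)
$$
over a reproducing kernel Hilbert space, where $J$ is a roughness penalty. The minimizer has one kernel basis function for each observation. Keeping only $q$ of them lowers the cost from $O(n^3)$ to $O(nq^2)$.

Gu and Kim (2002) drew the retained observations at random, and Ma, Huang and Zhang (2015) let the responses guide the draw. Meng, Zhang, Zhang, Zhong and Ma (2020) proposed to make them space-filling. They generate a Sobol' point set or a maximum projection design and replace each design point by the nearest observation. To transfer the uniformity of the design to the subsample they assume $q=O(n^{1/d})$, and this causes the limit on the dimension in their theory.

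It is natural to ask whether this condition belongs to the nearest neighbour rule or to the data. If one only wants a star discrepancy within logarithmic factors of $1/q$, it is unnecessary: thinning achieves that with $n=O(q)$ (Dwivedi et al., 2019; Ezeunala, Jha and Jiang, 2026; see also Smirnov and Vershynin, 2026). The two kinds of design have much stronger properties, however. A net is exactly balanced on boxes of all shapes, and a maximum projection design keeps its points apart in all projections.

The closest earlier work is that of Suzuki and Goda (2025), who asked when a random sample contains a $(0,m,d)$-net. They bounded the number of such nets by $\exp\{O(q\log q)\}$. They obtained a sufficient sample size of order $q^d\log q$ and a necessary one that is smaller by a power of $q$.

In this paper we close that gap in every dimension, and we also treat nets of any fixed quality and maximum projection separation. For $d\ge3$, the condition $q=O(n^{1/d})$ is, up to its constant, exactly the condition for a sample to contain a $(0,m,d)$-net. The main step is to count nets. In the plane a positive fraction of all digits can be chosen freely. In three or more dimensions almost every digit is forced, although no algebraic structure is assumed. The freedom that remains is $O(\log\log q)$ bits per point, and this order is attained.

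## 2 Basis selection from a random sample

Following Meng et al. (2020), we take $\mathcal X_n=\{x_1,\ldots,x_n\}$ to be independent and uniform on $[0,1)^d$. A selection rule returns $q$ distinct observations. Our negative results concern all subsets of $\mathcal X_n$, so they cover rules that use the responses or unlimited computation.

Logarithms are natural, and $H$ denotes Shannon entropy. The positive constants $c,C$ may change from line to line. They depend only on $d$ and on the fixed net parameters $b,t$ introduced below. *With high probability* means with probability tending to one as $q\to\infty$.

Divide the cube into $q^d$ *cells* of side $1/q$. The *pattern* of a set of $q$ points is the multiset of their cells. A union bound over ordered $q$-tuples of observations shows that, for any family of $N$ patterns,
$$
\Pr(\text{some subset of }\mathcal X_n\text{ has its pattern in the family})\le N\,(n/q^d)^q. \tag{1}
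$$

For positive results we use Poissonization. Fix $0<\xi<1$. A Poisson variable with mean $\xi n$ is at most $n$ with high probability. Hence, with high probability, the occupied cells include a random set that contains each cell independently with probability
$$
1-\exp(-\xi n/q^d). \tag{2}
$$

## 3 Space-filling subsamples

### 3.1 Motivation and notation

Fix a base $b\ge2$. A *box of shape* $\ell=(\ell_1,\ldots,\ell_d)$ is obtained by prescribing the first $\ell_j$ base-$b$ digits of coordinate $j$, for each $j$. Its volume is $b^{-|\ell|}$, where $|\ell|=\sum_j\ell_j$.

A cell is described by about $\log q$ digits, while there are about $(\log q)^{d-1}$ shapes of volume $1/q$. In the plane the two numbers are comparable. For $d\ge3$ the constraints outnumber the digits. Algebraic constructions nevertheless satisfy all of them, so the constraints are highly dependent, and counting them does not tell us how much freedom is left.

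### 3.2 Nets and maximum projection designs

A set of $q=b^m$ points is a *$(t,m,d)$-net* if every box with $|\ell|=m-t$ contains exactly $b^t$ of them. This depends only on the pattern. We write $N_t(m,d)$ for the number of patterns of such nets.

For prime $b$, a *digital* net is indexed by $v\in\mathbb F_b^m$, and digit $l$ of coordinate $j$ is a linear form $f_{j,l}(v)$. It is a $(t,m,d)$-net if the forms $\{f_{j,l}:l\le\ell_j,\ j\le d\}$ are linearly independent whenever $|\ell|\le m-t$. There is a constant $t_0=t_0(b,d)$ such that digital $(t_0,m,d)$-nets exist for all $m\ge t_0$, and one may take $t_0=0$ if $d\le b+1$. For fixed $t$, nets have star discrepancy $O\{(\log q)^{d-1}/q\}$. See Niederreiter (1992) for these facts.

A *scrambling* of a coordinate permutes the values of each digit, by a permutation that may depend on the preceding digits (Owen, 1995). It maps nets to nets. In a *random scrambling* all these permutations are independent and uniform.

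The maximum projection criterion of Joseph, Gul and Ba (2015) penalizes small products of coordinate differences. We study its maximin form,
$$
\delta(X)=\min_{x\ne y\in X}\ \prod_{j=1}^d|x_j-y_j|.
$$
Every set of $q$ points has $\delta(X)\le1/(q-1)$, and algebraic lattices attain the order $1/q$.

### 3.3 Selection algorithm

Take a $(t,m,d)$-net whose first two coordinates each place one point in every interval $[i/q,(i+1)/q)$. All $(0,m,d)$-nets qualify, as do the first $2^m$ Sobol' points. Identify each design point with the interval containing its first coordinate. The following algorithm searches the scramblings of that coordinate for one that is present in the data.

- *Step* 1. Mark a pair $(I,I')$ of intervals of length $1/q$ if moving the first coordinate of design point $I$ into $I'$ puts that point in an occupied cell.
- *Step* 2. Working from short to long $b$-adic intervals, mark a pair $(I,I')$ of equal length if the $b$ children of $I$ can be matched to those of $I'$ through marked pairs.
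- *Step* 3. If the pair of unit intervals is marked, follow the matchings down and select one observation from each of the $q$ resulting cells.

When it succeeds, the algorithm returns an exact $(t,m,d)$-net. The second coordinate of an observation identifies the only design point it can serve, and there are $O(q^2)$ pairs of intervals. The cost is therefore $O(n+q^2)$, which is less than that of fitting the spline.

## 4 Sample size thresholds

Proofs are given in the Supplementary Material. We begin with the algorithm.

**Lemma 1.** *If $d\ge2$ and $n\ge5q^d\log b$, the algorithm of Section 3.3 succeeds with high probability.*

To go below $q^d$ we use a known threshold theorem. A random subset $X$ of a finite set $\Omega$ is *$\kappa$-spread* if $\Pr(A\subseteq X)\le\kappa^{-|A|}$ for every $A\subseteq\Omega$.

**Theorem 1** (Frankston, Kahn, Narayanan and Park, 2021, Theorem 1.6 and Remark 2.2). *There is an absolute constant $K$ with the following property. Let $X$ be $\kappa$-spread, with $|X|\le q$. Let $R$ contain each element of $\Omega$ independently with probability $\min(1,K\kappa^{-1}\log q)$. Then, with high probability, $R$ contains a possible value of $X$.*

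The next lemma supplies nets with more freedom than scrambling gives.

**Lemma 2.** *Let $b$ be prime, $g\ge1$ a fixed integer, $B=b^g$, and $m$ large. Let $L$ be the largest integer with $g(2d)^L\le m-g$. There is a random set of $q$ cells that is always the pattern of a $(t_0+(d-1)g,m,d)$-net and is $(B!)^{L/B}$-spread.*

Our rigidity theorem says that, up to a constant in the exponent, there is no further freedom.

**Theorem 2.** *Fix $b\ge2$, $d\ge3$ and $t\ge0$. For all large $m$, with $q=b^m$:*

*(a) $\log N_t(m,d)\le Cq\log\log q$;*

*(b) if $b$ is prime and $t\ge t_0+d-1$, then $\log N_t(m,d)\ge cq\log\log q$;*

*(c) if a $(0,m,d)$-net exists, then $cq\le\log N_0(m,d)\le Cq$.*

For example, in base two and dimension three there are $\exp\{\Theta(q)\}$ patterns with $t=0$, and $(\log q)^{\Theta(q)}$ patterns for each fixed $t\ge2$. We now state the main result on selection.

**Theorem 3.** *Fix $b\ge2$ and $d\ge3$, and let $q=b^m$. The following hold with high probability.*

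*(a) If $n\le cq^d$, then $\mathcal X_n$ contains no $(0,m,d)$-net. If $n\ge5q^d\log b$, it contains one, provided that such nets exist.*

*(b) For every $t$ there is a constant $A$ such that $\mathcal X_n$ contains no $(t,m,d)$-net when $n\le q^d/(\log q)^A$.*

*(c) If $b$ is prime, then for every $A>0$ there is a constant $t$ such that $\mathcal X_n$ contains a $(t,m,d)$-net when $n\ge q^d/(\log q)^A$.*

By (a), the algorithm of Section 3.3 uses the smallest possible order of sample size for $t=0$. By (b) and (c), a larger fixed $t$ can save any prescribed power of $\log q$, but no more than a power. The plane behaves differently.

**Theorem 4.** *Let $d=2$, $q=b^m$ and $n_*=q^2(b!)^{-m/b}$, and fix $\varepsilon>0$. With high probability, $\mathcal X_n$ contains a $(0,m,2)$-net if $n\ge(1+\varepsilon)n_*$, and contains none if $n\le(1-\varepsilon)n_*$.*

For $b=2$ we have $n_*=q^{3/2}$. The negative half is the first-moment bound of Suzuki and Goda (2025), and the theorem shows that this bound is exact in the plane.

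The last result shows that rigidity does not need exact balance. Separation alone produces it.

**Theorem 5.** *Let $d\ge3$ and $q\le n<q^d$. With high probability, every $q$-point subset $X$ of $\mathcal X_n$ satisfies*
$$
\delta(X)\le\frac Cq\,\frac{(\log\log q)^d}{\{\log(q^d/n)\}^{d-2}}.
$$
*If instead $n\ge Cq^d$, then with high probability some $q$-point subset has $\delta(X)\ge c/q$.*

Separation of order $1/q$ therefore requires
$$
n\ge q^d\exp\{-O((\log\log q)^{d/(d-2)})\}.
$$
The contrast between two and three dimensions resembles the one for lattices under diagonal flows (Einsiedler, Katok and Lindenstrauss, 2006). That is only an analogy here, since our point sets are arbitrary and the proofs use no dynamics.

Some questions remain open. We do not determine the best exponent $A$ for a given $t$, or the order of $\log N_t(m,d)$ for $0<t<t_0+d-1$. We do not claim that the logarithmic factors in Theorem 5 are sharp. Finally, the theorems concern the geometry that a selection rule can attain. They are not lower bounds on the risk of the spline estimator.

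## Supplementary Material

### S1 Proof of Lemma 1

The recursion below is of the kind used by Valiant (1984). Poissonize with $\xi=1/2$, and let $p_j$ be the probability that a pair of intervals of length $b^j/q$ is unmarked. By (2), $p_0\le b^{-5/2}$.

Distinct design points have distinct intervals in the second coordinate. Distinct pairs at one level therefore depend on disjoint sets of cells, and they are marked independently.

Fix two disjoint perfect matchings between the children of $I$ and those of $I'$. If $(I,I')$ is unmarked, each matching contains an unmarked pair, so $p_{j+1}\le(bp_j)^2$. Hence $b^2p_m\le(b^2p_0)^{2^m}\to0$. The matchings used in Step 3 define a scrambling, so the output is a net. $\square$

### S2 Proof of Lemma 2

*A modified digital net.* Take a digital $(t_0,m,d)$-net on $V=\mathbb F_b^m$. By changing the last $t_0$ forms in each coordinate, we may assume that $f_{j,1},\ldots,f_{j,m}$ are independent for each $j$.

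Put $w_i=g(2d)^i$ for $0\le i\le L$. For $i=1,\ldots,L$, choose a $g$-dimensional subspace $U_i\subseteq V$ annihilated by
$$
f_{1,l}\quad(l\le m-w_i),\qquad f_{j,l}\quad(j\ge2,\ l\le w_{i-1}+g).
$$
The common kernel of these forms has dimension at least
$$
w_i-(d-1)(w_{i-1}+g)\ge2w_{i-1}\ge ig.
$$
We can therefore choose the subspaces so that their sum is direct.

For each $j\ge2$, choose successively independent forms $f'_{j,1},\ldots,f'_{j,m}$ such that $f'_{j,l}$

- lies in the span of the first $\min(l+g,m)$ old forms of coordinate $j$, and
- vanishes on every $U_i$ with $w_i\ge l$.

Only the first such $i$ imposes conditions, because the later subspaces are already annihilated by the first $l+g$ old forms. That index imposes at most $g$ conditions, and if it exists then $l+g\le m$. The available space thus has dimension at least $l$, so the choice is possible.

Keep the old forms in coordinate 1. Write $x(v)=(x_1(v),\ldots,x_d(v))$ for the resulting cells. If $|\ell|\le m-t_0-(d-1)g$, the new forms of the different coordinates lie in independent spans of old forms. Hence these cells form a $(t_0+(d-1)g,m,d)$-net.

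*Rearranging the first coordinate.* Let $\sigma_i$ be any permutation of $V$ that preserves each coset of $U_i$. Put $\sigma=\sigma_1\circ\cdots\circ\sigma_L$ and
$$
X=\{(x_1(\sigma v),x_2(v),\ldots,x_d(v)):v\in V\}.
$$

Fix a shape with $|\ell|\le m$, and let $i$ be the number of indices $i'\in\{1,\ldots,L\}$ with $w_{i'}\le m-\ell_1$. The first $\ell_1$ digits of $x_1$ vanish on $U_1,\ldots,U_i$. For $j\ge2$ we have $\ell_j\le m-\ell_1$, so the first $\ell_j$ digits of $x_j$ vanish on $U_{i+1},\ldots,U_L$.

Let $v'=\sigma_{i+1}\cdots\sigma_Lv$. Then
$$
\sigma v-v'\in U_1+\cdots+U_i,\qquad v-v'\in U_{i+1}+\cdots+U_L.
$$
So the cell of $X$ indexed by $v$ lies in the same box of shape $\ell$ as $x(v')$. Since $v\mapsto v'$ is a bijection, all box counts are unchanged, and $X$ is a net of the same quality.

*Spread.* Choose the permutations uniformly and independently on all cosets. A cell of $X$ determines $v$ and $\sigma v$. Because the sum of the $U_i$ is direct, it also determines every intermediate value $\sigma_i\cdots\sigma_Lv$. An event $A\subseteq X$ of positive probability therefore prescribes $|A|$ values of each $\sigma_i$.

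On one coset, $j$ prescribed values have probability
$$
\frac{(B-j)!}{B!}\le(B!)^{-j/B}. \tag{3}
$$
Indeed, the $j$ largest of the numbers $1,\ldots,B$ have geometric mean at least $(B!)^{1/B}$, strictly so if $0<j<B$. Multiplying over cosets and over $i$ gives $\Pr(A\subseteq X)\le(B!)^{-L|A|/B}$. $\square$

### S3 Proof of Theorem 2

*Lower bounds.* A $\kappa$-spread set of size $q$ has at least $\kappa^q$ possible values. Lemma 2 with $g=1$ gives (b), since $L\asymp\log m$ and a $(t,m,d)$-net is also a $(t+1,m,d)$-net.

The $(b!)^{(q-1)/(b-1)}$ scramblings of the first $m$ digits of coordinate 1 of a $(0,m,d)$-net give distinct patterns, because coordinate 2 identifies the points. This gives the lower bound in (c).

*Reduction to $d=3$.* Put $k=b^t$ and $s=m-t$. Projections of nets are nets, and at most $k$ points share an interval of length $1/q$ in coordinate 1. Given the patterns on coordinates $(1,\ldots,j-1)$ and $(1,2,j)$, each point of the former has at most $k$ possible values in coordinate $j$. Thus
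$$
N_t(m,d)\le\{k^qN_t(m,3)\}^{d-2},
$$
and we may assume $d=3$.

We use the random-order entropy method of Radhakrishnan (1997), with an order obtained by scrambling one coordinate.

*Revealing digits.* Choose a pattern uniformly and let $a_0=\lceil s/3\rceil$. Label the points by sorting them according to their boxes of shape $(a_0,a_0,a_0)$, breaking ties by a fixed rule. Let $\mathcal F_a$ record the first $a$ digits of all coordinates of all labelled points.

There are at most $b^2q$ boxes of shape $(a_0,a_0,a_0)$, and their occupation numbers determine $\mathcal F_{a_0}$. Hence $H(\mathcal F_{a_0})\le Cq$. The last $t$ digits also contribute at most $Cq$. If $\chi^{a,j}$ is the vector of $(a+1)$th digits in coordinate $j$, then
$$
\log N_t(m,3)\le Cq+\sum_{j=1}^3\sum_{a=a_0}^{s-1}H(\chi^{a,j}\mid\mathcal F_a). \tag{4}
$$
We treat $j=1$; the other coordinates are handled in the same way.

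Fix $a$, and write $\chi=\chi^{a,1}$ and $r=s-a-1$. Let $I_a$ be the set of integers $h$ with $0\le h\le a$ and $0\le r-h\le a$. It is an interval of size
$$
W_a=\min(s-a,\ 3a-s+2).
$$
For $h\in I_a$, call a box of shape $(a,r-h,h)$ an *$h$-block*. Membership of blocks is determined by $\mathcal F_a$. Each block contains $bk$ points, exactly $k$ for each value of $\chi$.

Consider two points $i,i'$ with $\chi_i\ne\chi_{i'}$. If they share some block, they agree in exactly $a$ leading digits of coordinate 1. If they also agree in exactly $\tau_2$ and $\tau_3$ leading digits of the other coordinates, then the indices of their common blocks form the interval $I_a\cap[r-\tau_2,\tau_3]$. Let $z_a(i)\ge1$ be the largest size of such an interval over $i'$.

*Most digits are forced.* Apply an independent random scrambling to the first $a$ digits of coordinate 3. Reveal $\chi$ in increasing order of the scrambled values, breaking ties by label. Call $i$ *forced* if, in one of its blocks, earlier points have exhausted $b-1$ of the values of $\chi$. Whether $i$ is forced is known when it is reached, and in that case $\chi_i$ is determined. The chain rule gives
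$$
H(\chi\mid\mathcal F_a)\le(\log b)\sum_i\Pr(i\text{ is not forced}). \tag{5}
$$

Fix the net and the point $i$, and put $z=z_a(i)$. Suppose that $h$ and $h+z$ both lie in $I_a$. A point $i'$ in the $h$-block of $i$ with $\chi_{i'}\ne\chi_i$ cannot lie in its $(h+z)$-block. Therefore
$$
h\le\tau_3(i,i')<h+z\le a.
$$

Let $E_h$ be the event that, for every such $i'$, the scrambling sends digit $\tau_3(i,i')+1$ of point $i$ to $b-1$. On $E_h$ all these points precede $i$, so $i$ is forced. The event involves at most $bk$ permutations, so $\Pr(E_h)\ge b^{-bk}$.

Events whose indices differ by at least $z$ involve disjoint ranges of digits. We can thus find $\lfloor(W_a-1)/z\rfloor\ge W_a/z-1$ mutually independent ones. Hence
$$
\Pr(i\text{ is not forced}\mid\text{the net})\le(1-b^{-bk})^{W_a/z-1}\le C\,\frac{z_a(i)^2}{W_a^2}. \tag{6}
$$

If $t=0$, two points cannot share two consecutive blocks, since their intersection is a box of volume $1/q$. Then $z_a(i)=1$. As $\sum_aW_a^{-2}\le C$, inequalities (4)–(6) prove the upper bound in (c).

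*Long common intervals are rare.* For (a), it remains to show that every point of every net satisfies
$$
\sum_{a=a_0}^{s-1}\frac{z_a(i)^2}{W_a^2}\le C\log m. \tag{7}
$$
Give a shape with $|\ell|=s-1$ the weight $\omega(\ell)=\{1+\operatorname{dist}(\ell)\}^{-2}$. Here $\operatorname{dist}(\ell)$ is the maximum-norm distance to the nearer of $(s-1,0,0)$ and $\frac{s-1}3(1,1,1)$. These shapes lie in a two-dimensional lattice, so $\sum_\ell\omega(\ell)\le C\log m$.

For each $a$, choose a point $i_a$ attaining $z=z_a(i)$, with common interval $[h_1,h_2]$. The points $i_a$ are distinct, because $i_a$ agrees with $i$ in exactly $a$ leading digits of coordinate 1. The pair $i,i_a$ shares boxes of the $z(z+1)/2$ shapes
$$
(a-u,\ r+u-h,\ h),\qquad 0\le u<z,\quad h_1+u\le h\le h_2.
$$
All entries of these shapes lie in $[0,a]$, and the last two are at most $r$.

If $W_a=r+1$, these shapes are within $2W_a$ of $(s-1,0,0)$. Otherwise $W_a=3a-s+2$. In that case all their entries lie in $[s-1-2a,a]$, which has length $W_a-1$ and contains $(s-1)/3$. Either way, each shape has weight at least $c/W_a^2$.

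Thus $z_a(i)^2/W_a^2$ is at most $C$ times the total weight of the shapes shared by $i$ and $i_a$. A box with $|\ell|=s-1$ contains only $bk$ points, so each shape is charged at most $bk$ times. This proves (7). $\square$

### S4 Proof of Theorem 3

The negative statements follow from (1) and Theorem 2(a),(c). The positive statement in (a) is Lemma 1.

For (c), choose $g$ with $(g\log b-1)/\log(2d)>A+1$. In Lemma 2 we have $L=\log m/\log(2d)-O(1)$ and $\kappa=(B!)^{L/B}\ge(B/e)^L$. Hence $\kappa^{-1}\log q=o\{(\log q)^{-A}\}$. Theorem 1 and (2) now give the result with $t=t_0+(d-1)g$. $\square$

### S5 Proof of Theorem 4

*Planar nets.* We first recall their known description (see Ahmed and Wonka, 2021, for base two, and Suzuki and Goda, 2025). Write a cell as $(u,v)$, where its first coordinate has digits $u_m,\ldots,u_1$ and its second has digits $v_1,\ldots,v_m$. Put
$$
v^{(i)}=(v_1,\ldots,v_i,u_{i+1},\ldots,u_m),\qquad 0\le i\le m.
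$$
A set of cells is a $(0,m,2)$-net exactly when, for each $i$, the string $v^{(i)}$ takes every value once.

The maps $v^{(i)}\mapsto v^{(i-1)}$ are then permutations that change only entry $i$. Conversely, any $m$ such permutations define a net. Call a box of shape $(m-i,i-1)$ a *switch of layer $i$*. A net amounts to one permutation of $b$ symbols for each of the $mq/b$ switches.

Thus $N_0(m,2)=\kappa^q$ with $\kappa=(b!)^{m/b}$, and (1) gives the negative statement.

*Three estimates.* Let $\nu$ be the uniform law on these patterns. For a subset $A$ of a net, let $j_S$ be its number of cells in switch $S$, and put $\partial A=\sum_Sj_S(b-j_S)$. By the strict form of (3), there is $\gamma=\gamma(b)>0$ such that
$$
\nu\{X:A\subseteq X\}=\prod_S\frac{(b-j_S)!}{b!}\le\kappa^{-|A|}e^{-\gamma\,\partial A}. \tag{8}
$$

Choose a uniform cell of a nonempty $A$, and let $S_i$ be its switch of layer $i$. The cells of $A$ in that switch have distinct digits $v_i$. Therefore
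$$
\sum_iE\log j_{S_i}=\sum_iH(v_i\mid S_i)\le\sum_iH(v_i\mid v_1,\ldots,v_{i-1})=\log|A|.
$$
Since $b-j\ge\log(b/j)$ for $1\le j\le b$, we obtain
$$
\partial A\ge|A|\log(q/|A|). \tag{9}
$$

Next, fix a net $X$. For $A\subseteq X$, the quantity $\partial A$ counts the pairs in a common switch that have exactly one member in $A$. Order $X$ by the second coordinate. The cell $(u,v)$ has $v_i$ predecessors in its switch of layer $i$.

Sum $e^{-\gamma\partial A}$ over the membership of each cell, from last to first. The cell $(u,v)$ contributes a factor
$$
e^{-\gamma n_0}+e^{-\gamma n_1}\le1+e^{-\gamma(n_0+n_1)},
$$
where $n_0$ and $n_1$ count its predecessors outside and inside $A$, so that $n_0+n_1=\sum_iv_i$. Hence, for some $\alpha=\alpha(b)\in(0,1/2)$,
$$
\sum_{A\subseteq X}e^{-\gamma\,\partial A}\le\exp\Big\{\Big(\sum_{j=0}^{b-1}e^{-\gamma j}\Big)^m\Big\}=\exp(q^{1-2\alpha}). \tag{10}
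$$

*First round.* We now combine the planting argument of Mossel et al. (2022) with two rounds of exposure, as in Kahn, Narayanan and Park (2021).

Let $R$ contain each cell independently with probability $p=(1+\varepsilon/2)/\kappa$. Let $X\sim\nu$ be independent of $R$, and put $Y=R\cup X$. The density of the law of $Y$ with respect to that of $R$ is
$$
Z(Y)=p^{-q}\,\nu\{X':X'\subseteq Y\}.
$$
Consequently $\Pr\{Z(Y)\le\zeta\}\le\zeta$ for every $\zeta>0$.

Let $Z_1$ be the part of $Z(Y)$ that comes from nets with $|X\cap X'|>q^{1-\alpha}$. By (8) and (10),
$$
E(Z_1\mid X)\le\sum_{\substack{A\subseteq X\\|A|>q^{1-\alpha}}}p^{-|A|}\,\nu\{X':A\subseteq X'\}
\le(1+\varepsilon/2)^{-q^{1-\alpha}}\exp(q^{1-2\alpha}).
$$
Call the right side $\zeta^2$; it tends to zero. With probability at least $1-2\zeta$ we have $Z(Y)>Z_1$. On that event, choose by a fixed rule a net $X'\subseteq Y$ for which $F=X\cap X'$ has size at most $q^{1-\alpha}$. Then $X'\subseteq R\cup F$.

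*Second round.* Outside a set of values of $R$ of probability at most $4\zeta$, this event has conditional probability at least $1/2$. Fix such an $R$ and condition on the event. Since $F\subseteq X$ and $X$ is independent of $R$, inequalities (8) and (9) show that $F$ is $(\kappa q^{\alpha\gamma}/2)$-spread.

By Theorem 1, an independent random set $R'$ of density $o(1/\kappa)$ contains a possible value of $F$ with high probability. Then $R\cup R'$ contains a net. Its density is $(1+\varepsilon/2+o(1))/\kappa$. For $n\ge(1+\varepsilon)q^2/\kappa$ and $\xi$ close to one, this is less than (2). $\square$

### S6 Proof of Theorem 5

In this section the base is two, cells have side $2^{-m}$, and $m$ is not tied to $q$. For cells $x,y$, let $\tau_j(x,y)\le m$ be the number of common leading digits in coordinate $j$. Say that $x$ and $y$ *conflict* if $\sum_j\tau_j\ge m$. In a set with $\delta(X)\ge2^{-m}$, the cells of distinct points do not conflict.

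**Lemma 3.** *Let $d\ge3$ and let $m$ be large. For a probability measure $\mu$ on the cells, put $D=2^m(\mu\otimes\mu)\{x,y\text{ conflict}\}$. Then*
$$
H(\mu)\le m\log2+CD^{1/(d-1)}\log m.
$$

*Proof.* We predict each digit by a weighted vote, in the spirit of Littlestone and Warmuth (1994). Note that $D\ge1$, because $\tau_1=m$ has probability at least $2^{-m}$.

Let $x\sim\mu$, $\theta=1/(d-1)$ and $a_0=\lceil m/d\rceil+1$. The first $a_0$ digits of all coordinates have entropy at most $m\log2+C$. Let $\epsilon_a$ be the conditional entropy of digit $a+1$ of coordinate 1, given the first $a$ digits of all coordinates. It suffices to bound $\sum_{a=a_0}^{m-1}\epsilon_a$, since the same argument applies to each coordinate.

Define
$$
z_a(x,y)=\Big(a+\sum_{j\ge2}\min(\tau_j,a-1)-m\Big)_+,
$$
$$
S_a=2^m\sum_{y:\,\tau_1\ge a}\mu(y)z_a^{d-2},\qquad
T_a=2^m\sum_{y:\,\tau_1\ge a}\mu(y)z_{a+1}^{d-2},\qquad
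Q_a=2^m\sum_{\substack{y:\,\tau_1\ge a\\z_{a+1}\ge1}}\frac{\mu(y)}{z_{a+1}}.
$$
Only cells that conflict with $x$ contribute. The integers $z_a$ are at most $dm$, grow by at most $d$ at each step, and increase strictly once positive. Summing the harmonic series gives
$$
\sum_{a=a_0}^{m-1}EQ_a\le CD\log m. \tag{11}
$$

For $a_0\le a\le m$, let $\Lambda_a$ be the set of shapes with $|\ell|=m+1$, $\ell_1=a$ and $\ell_j\le a-1$ for $j\ge2$. The last $d-1$ entries have sum $m+1-a$, which falls short of their largest possible sum by $d(a-1)-m\ge a-a_0$. Hence
$$
|\Lambda_a|\ge cW_a^{d-2},\qquad\text{where now } W_a=1+\min(m-a,\ a-a_0).
$$

A cell $y$ shares with $x$ the boxes of at most $z_a^{d-2}$ of these shapes. So $S_a\ge2^m\sum_{\ell\in\Lambda_a}\mu\{B_\ell(x)\}$, where $B_\ell(x)$ is the box of shape $\ell$ containing $x$. Since $E[1/\mu\{B_\ell(x)\}]\le2^{m+1}$, convexity gives
$$
E(1/S_a)\le2/|\Lambda_a|\le CW_a^{-(d-2)}. \tag{12}
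$$

The quantity $T_a$ depends only on the first $a$ digits of each coordinate of $x$. Given those digits, the two values of $S_{a+1}$ corresponding to the next digit of coordinate 1 add up to $T_a$. Gibbs' inequality therefore gives $\epsilon_a\le E\log(T_a/S_{a+1})$.

We sum over $a$ and telescope. Jensen's inequality, the bound $ES_{a_0}\le(dm)^{d-2}D$ and (12) at $a=m$ control the end terms, so that
$$
\sum_a\epsilon_a\le C\log m+\log D+\sum_aE\log(T_a/S_a). \tag{13}
$$

For $z\ge1$ we have $z^{d-3}=(z^{d-2})^{1-\theta}(z^{-1})^\theta$. Hölder's inequality thus yields
$$
0\le T_a-S_a\le CT_a^{1-\theta}Q_a^\theta.
$$
It follows that $T_a^\theta\le S_a^\theta+CQ_a^\theta$, and so $\log(T_a/S_a)\le C(Q_a/S_a)^\theta$. As $2\theta\le1$, two more applications of Hölder's inequality, with (11) and (12), give
$$
\sum_aE\log\frac{T_a}{S_a}\le C\sum_a(EQ_a)^\theta W_a^{-(1-\theta)}
\le C(D\log m)^\theta\Big(\sum_a\frac1{W_a}\Big)^{1-\theta}\le CD^\theta\log m.
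$$
Together with (13), this proves the lemma. $\square$

*Counting separated sets.* The next step is an entropy form of the argument of Kleitman and Winston (1982). Suppose $m\le q\le2^m$. Let $M$ be the number of ordered $q$-tuples of cells without conflicts, and assume $M>0$. Take a uniform such tuple $(X_1,\ldots,X_q)$, and put
$$
H_s=H(X_{s+1}\mid X_1,\ldots,X_s),\qquad h_s=(H_s-m\log2)_+\qquad(0\le s<q).
$$

Given the first $s\le q-2$ cells, the next two have a common marginal $\mu$ and never conflict. Their mutual information is therefore at least $-\log(1-2^{-m}D)\ge2^{-m}D$, with $D$ as in Lemma 3. Exchangeability, Lemma 3 and Jensen's inequality give
$$
H_s-H_{s+1}\ge2^{-m}ED\ge c\,2^{-m}(h_s/\log m)^{d-1}.
$$

While $h_{s+1}>0$, this implies
$$
h_{s+1}^{-(d-2)}-h_s^{-(d-2)}\ge c\,2^{-m}(\log m)^{-(d-1)}.
$$
Hence $h_s\le C\{2^m(\log m)^{d-1}/s\}^{1/(d-2)}$ for $s\ge1$. Use this bound for $s\ge q/m$, and the trivial bound $h_s\le dm$ for smaller $s$. Summation costs one extra factor $\log m$ when $d=3$, and in every dimension gives
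$$
\log M=\sum_sH_s\le qm\log2+Cq\,\{2^m(\log m)^d/q\}^{1/(d-2)}.
$$

Put $u=\log(q^d/n)$. Since $2^m\ge q$, the probability that $\mathcal X_n$ contains $q$ points without conflicts is at most
$$
\binom nqM\,2^{-dmq}\le\exp\Big(q\big[1-u+C\{2^m(\log m)^d/q\}^{1/(d-2)}\big]\Big). \tag{14}
$$

Let $m$ be the largest integer with $2^m\le c_1qu^{d-2}/(\log\log q)^d$, where $c_1$ is a small constant. If $2^m<q$, the stated bound follows from $\delta(X)\le1/(q-1)$. Otherwise $m\asymp\log q$ and $u\to\infty$, and (14) is at most $e^{-qu/4}$. With high probability every $q$-point subset then has $\delta(X)<2^{-m}$, which is the stated bound.

*Sufficiency.* Embed the ring of integers of a totally real number field of degree $d$ in $\mathbb R^d$. Every nonzero vector of this lattice has a coordinate product of modulus at least one. After scaling, we obtain $2q$ points in $[1/4,3/4]^d$ with $\delta\ge c/q$. In particular, all their coordinate differences are at least $c/q$.

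Place a cube of side $c/(2q)$ around each point. The cubes are disjoint, and moving the points within them changes each coordinate difference by at most half. If $n\ge Cq^d$, the Poissonized sample meets the cubes independently, each with probability at least $3/4$. With high probability it meets at least $q$ of them. One observation from each of $q$ such cubes gives a subset with $\delta\ge2^{-d}c/q$. $\square$
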